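# A Subquadratic Algorithm for Parametric Euclidean Minquantile and Maxcovering Location with Sampled Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

A facility is to be placed in a convex polygon with a fixed number of sides. It serves $p$ equally weighted demand points with $b$-bit integer coordinates, and distances are Euclidean. The parametric minquantile and maxcovering problems ask for the whole trade-off between service radius and covered demand, and the known algorithms need about $p^3$ operations. Suppose that the demand points are independent draws from one distribution, which may be arbitrary and unknown. For every $\varepsilon>0$ we give a randomised algorithm which, with high probability, finds the exact optimal radius and an optimal location for all $p$ coverage levels in time $p^{3/2+\varepsilon}b^{O(1)}$. We also show that an exponent below $3/2$, valid for all distributions, would give a truly subcubic algorithm for worst-case instances.

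**Key Words:** maximal covering, minimal quantile, smallest $k$-enclosing circle, sensitivity analysis, random demand.

**AMS subject classification:** 90B85, 90C31, 68U05.

## 1 Introduction

Let $a_1,\dots,a_p\in\mathbb R^2$ be the origins of $p$ calls for a service, to be located in a convex polygon $X$. The *maxcovering problem* fixes a radius and maximises the number of calls within it. The *minquantile problem* fixes a number $k$ of calls and minimises the radius which covers that many. Carrizosa and Plastria (1998) argued that a planner should see the solutions for all parameter values before choosing one. They computed these in time $O(p^4)$ for Euclidean distances, and announced $O(p^3\log p)$.

A single radius can be handled in time $O(p^2)$ (Chazelle and Lee, 1986), now also with linear space (Petručeņa, 2026). Without constraints, a single $k$ takes expected time $O(pk)$ (Har-Peled and Mazumdar, 2005), hence all $k$ take $O(p^3)$. Even on a line the parametric problem is as hard as $(\min,+)$-convolution (Gusain, Rahul and Subramanian, 2025), for which a truly subquadratic algorithm was found only recently (Alman and Vassilevska Williams, 2026).

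A record of calls, however, is naturally modelled as a sample. We prove that this alone halves the exponent. **If the demand points are equally weighted, independent and identically distributed, with $b$-bit integer coordinates, and $X$ has a fixed number of sides, then both parametric Euclidean problems can be solved exactly, with high probability, in time $p^{3/2+\varepsilon}b^{O(1)}$** (Theorem 6.2). Nothing else is assumed about the distribution, and the optima need not be unique. We know of no published truly subcubic bound which holds for all distributions. An optimal location costs about $\sqrt p$ operations on average, much less than one pass over the data.

The proof rests on three facts.

1. In a sample, the locations within $E$ calls of optimality fall into few classes, and within a class the covered sets differ in roughly $E^2$ calls at most.
2. Hence a location which misses at most $g$ points of a suitably stored set can be found in time almost linear in $g$, whatever the size of that set.
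3. Any $E$ consecutive coverage levels reduce to a few such problems, with $g$ roughly $E^2$ on average.

The first two facts alone would give time $p^{2+\varepsilon}$. With the third, the work at scale $E$ is roughly $(p/E)\min\{E^2,p\}\le p^{3/2}$.

The first fact is related to isolation lemmas (Mulmuley, Vazirani and Vazirani, 1987; Beier and Vöcking, 2006) and to the asymptotics of Kim and Pollard (1990), which require a regular distribution. Geometric branch and bound is a standard tool in location (Plastria, 1992), and Mount et al. (2007) use it to approximate the least median of squares line. Other borrowed ideas are credited where they occur.

Section 2 fixes the notation. Section 3 gives the algorithm, and section 4 solves its subproblem. Section 5 bounds the total time under a deterministic condition, which section 6 establishes for samples. Section 7 discusses the exponent and the limits of the result.

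## 2 Problem formulations

The $a_i$ and the vertices of $X$ have integer coordinates in $[0,2^b]$. The convex polygon $X$ has nonempty interior and a bounded number of vertices; taking $X=[0,2^b]^2$ gives the unconstrained problem. Demand points may coincide. Put
$$S(R,x)=\{i:\|x-a_i\|\le R\},\qquad N(R,x)=|S(R,x)|,\qquad N^*(R)=\max_{x\in X}N(R,x),$$
$$q_k=\min\{R\ge0: N^*(R)\ge k\}\qquad(0\le k\le p).$$
Our task is to find, for each $k\ge1$, the number $q_k^2$ and a point $x_k\in X$ with $N(q_k,x_k)\ge k$. In the notation of Carrizosa and Plastria (1998), this gives $Q^*(\alpha)=q_{\lceil\alpha p\rceil}$ and $C^*(R)=\max\{k:q_k\le R\}/p$, with optimal locations for both.

Given a collection of closed disks, the *depth* of a point is the number of disks containing it. A disk *separates* two points if it contains exactly one of them.

**Definition 2.1.** The collection is *$K$-clustered* on a polygon $\sigma$ if the following holds for every $E\ge1$. The points of $\sigma$ whose depth is within $E$ of the maximum over $\sigma$ can be split into at most $K$ classes, so that two points of one class are separated by at most $KE^2$ disks. An instance is *$K$-clustered* if, for every $R$, the disks of radius $R$ about the $a_i$ are $K$-clustered on $X$ and on every triangle.

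Triangles may be degenerate. We fix $0<\delta<1$ and set
$$\kappa=\lceil p^\delta\rceil,\qquad L=\lceil\log_2p\rceil .$$
We take $p$ so large that every fixed power of $L$ we meet is below $\kappa$. A probability is *negligible* if it is $e^{-\Omega(L^2)}$. We assume $b\le p$, since otherwise the $O(p^4)$ algorithm already runs in time $b^{O(1)}$. Exponents written $O(1)$ do not depend on $\delta$.

Call a rational number *short* if it has $O(b)$ bits. A radius is short if its square is, and a polygon is short if it has boundedly many vertices, all with short coordinates. For a short convex polygon $\sigma$ and $Z\ne\emptyset$, consider the minmax problem
$$\min_{x\in\sigma}\max_{i\in Z}\|x-a_i\|.\tag{2.1}$$
Its unique solution is a vertex of $\sigma$, or the projection of some $a_i$ on an intersection of at most two lines, each a mediatrix or the line of a side. So the solution and the optimal radius are short, and in particular every $q_k$ is short. Distinct short numbers differ by at least $2^{-O(b)}$, and continued fractions recover a short number from an approximation of that order. All our arithmetic is on algebraic numbers of bounded degree with $O(b+L)$ bits.

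We say that a set of demand points is *stored* if it and its complement are kept in the structure of Chan (2010), in the deterministic version of Chan (2020). This supports insertions, deletions, and nearest and farthest neighbour queries in the plane with $L^{O(1)}$ amortised operations each.

**Lemma 2.1.** *Let $Z\neq\emptyset$ be stored. Each of the following takes time $(\kappa b)^{O(1)}$.*

1. *Solve (2.1), and find at most three points of $Z$ which give the same optimal value.*
2. *Let $R$ be short, and let $\Gamma$ be a short segment or a quadrant of the circle of radius $R$ about a demand point. Find at most two points of $Z$ such that every $x\in\Gamma$ which covers them at radius $R$ covers all of $Z$.*

**Proof.** A farthest neighbour query gives the value and a subgradient of the strongly convex function $\max_{i\in Z}\|x-a_i\|^2$. The ellipsoid method (Grötschel, Lovász and Schrijver, 1988), followed by rounding, therefore solves (2.1) with $b^{O(1)}$ queries.

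In part 2, each disk of radius $R$ meets $\Gamma$ in an interval, possibly empty, and distinct endpoints are at least $2^{-O(b)}$ apart. A query at $x$ either shows that $x$ lies in all the intervals or exhibits one which misses $x$. Bisection for the two ends thus determines the common intersection with $O(b)$ queries.

In both cases the answers remain valid if $Z$ is replaced by the $b^{O(1)}$ points returned by the queries. That subset therefore has the same solution, and Helly's theorem reduces it to three points, respectively two. □

## 3 A general algorithm

Throughout sections 3 to 5 the instance is $\kappa$-clustered. The algorithm repeatedly solves the following subproblem, for a short triangle $\sigma$, a short radius $R$ and $k\ge1$:

$P(\sigma,R,k)$: find a short point $x\in\sigma$ with $N(R,x)\ge k$, or report that no point of $\sigma$ covers $k$ demand points.

For a power of two $E$, a *block of order $E$* is an interval $B=\,]k,k']$, where $0\le k<p$ is a multiple of $E$ and $k'=\min\{k+E,p\}$. Its *parent* is the block of order $2E$ containing it. If $q_k=q_{k'}$, then $x_{k'}$ is optimal for every level in $B$. Otherwise $B$ is *active*.

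Fix a short $\zeta>0$ smaller than every positive difference $q_i^2-q_j^2$. For an active block put
$$R_B=(q_{k'}^2-\zeta)^{1/2},\qquad \Lambda_B=\{x\in X:N(R_B,x)\ge k\}.$$
In passing from a parent to an active child, $R_B$ does not increase and $\Lambda_B$ does not grow.

A *tile* for $B$ is a pair $(\beta,U)$, where $\beta\subseteq X$ is a short convex polygon, $|U|\ge k$, and $S(R_B,x)\subseteq U$ for all $x\in\beta$. Its *excess* is $|U|-k$. A *cover* of $B$ is a family of tiles whose polygons cover $\Lambda_B$. The *trivial cover* consists of the tile $(X,\{1,\dots,p\})$.

**Algorithm 1.**

**Step 1: Initialise.** Find $q_p$ and $x_p$ by Lemma 2.1. Let $E$ be the least power of two with $E\ge p$, and give $]0,p]$ the trivial cover if it is active.

**Step 2: Solve the middle levels.** Take each active block $B=\,]k,k']$ of order $E$ with $k''=k+E/2<k'$. If no point of its tiles covers $k''$ demand points at radius $R_B$, set $q_{k''}=q_{k'}$ and $x_{k''}=x_{k'}$. Otherwise find $q_{k''}$ and $x_{k''}$ by bisection on $R^2\in[0,R_B^2]$, solving $P(\sigma,R,k'')$ on a triangulation of each tile.

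**Step 3: Refine the covers.** Halve $E$. Fill in the answers for the inactive blocks of order $E$, and stop if $E=1$. Otherwise build a cover of each active block from the cover of its parent, and return to step 2. □

Step 2 is correct because $q_{k''}<q_{k'}$ implies $q_{k''}\le R_B$, and every point of $X$ which covers $k''$ demand points at a radius at most $R_B$ lies in $\Lambda_B$. It takes $O(b)$ bisection steps.

It remains to specify step 3. Let $B=\,]k,k']$ be active of order $E$, and put $D=\kappa E^2$. If $k\le2D$ we use the trivial cover and set $G_B=p$. Otherwise put
$$W=q_{k'}-q_{k-2D}\ge2^{-O(b)} .$$
This number is known, because $D$ is a multiple of $E$. Call points of $\Lambda_B$ *compatible* if at radius $R_B$ they cover at least $k-2D$ demand points in common.

**Lemma 3.1.**

1. *$\Lambda_B$ splits into at most $\kappa$ classes, in each of which any three points are compatible.*
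2. *A triangle whose three vertices are compatible has height at most $3W$ over its longest side.*
3. *If $x,y$ are compatible and $z$ is within $22W$ of the segment $xy$, then $S(R_B,z)\subseteq S(R,x)\cup S(R,y)$ for all $R\ge q_{k'}+23W$.*

**Proof.** Since $N^*(R_B)<k+E$, Definition 2.1 splits $\Lambda_B$ into at most $\kappa$ classes within which covered sets differ in at most $D$ elements. This gives part 1.

For part 2, let $\varrho$ be the inradius. The disk of radius $R_B$ about a commonly covered point contains the triangle, and hence its incircle. So the incentre, which lies in $X$, covers $k-2D$ points at radius $R_B-\varrho$. Thus $\varrho\le W$, and the height over the longest side is at most $3\varrho$.

For part 3, put $\ell=\|x-y\|$ and use the identity
$$\|(1-t)x+ty-a\|^2=(1-t)\|x-a\|^2+t\|y-a\|^2-t(1-t)\ell^2 .$$
Applied with $t=1/2$ to the commonly covered points, it gives $\ell^2/4\le R_B^2-q_{k-2D}^2\le2q_{k'}W$. A point $a$ covered from $z$ is within $q_{k'}+22W$ of the segment. The identity then gives
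$$\min\{\|x-a\|^2,\|y-a\|^2\}\le(q_{k'}+22W)^2+2q_{k'}W\le(q_{k'}+23W)^2.\qquad\square$$

Choose a short radius $R'_B$ between $q_{k'}+23W$ and $q_{k'}+24W$. A compatible pair $x,y$, possibly with $x=y$, now defines a tile. Take a short rectangle which contains all points within $15W$ of the segment $xy$, and only points within $22W$ of it. Let $\beta$ be its intersection with $X$, and let $U=S(R'_B,x)\cup S(R'_B,y)$. By inclusion and exclusion, the excess is at most
$$G_B=2\,(N^*(R'_B)-k)+2D .$$
These rectangles, and those in the next proof, have a tolerance proportional to $W$. Their coordinates can thus be given one fixed length $O(b)$, which does not grow during the algorithm.

**Lemma 3.2.** *Given a cover of the parent by $(\kappa b)^{O(1)}$ tiles, one can find a cover of $B$ by $O(\kappa^4b^3)$ tiles of this form. This requires $(\kappa b)^{O(1)}$ compatibility tests, subproblems $P(\sigma,R_B,k)$ inside tiles of the parent, and further operations.*

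**Proof.** To look for a point of $\Lambda_B$ in a closed polygonal region, intersect the region with each tile of the parent, triangulate, and solve the subproblems. Call the points so found *probes*.

*First we cover $\Lambda_B$ by thin rectangles.* For each pair of probes found so far take the line through them, and for each single probe any line through it. For each line take a short rectangle of width at most $14W$ whose interior contains all points of $X$ within $6W$ of the line. Look for a new probe outside the interiors of these rectangles, and repeat until there is none.

Let $z$ be a new probe. If its class contains exactly one earlier probe, the two are more than $6W$ apart. If it contains several, let $x,y$ be a farthest pair among them. The triangle $xyz$ has height more than $6W$ over $xy$, and at most $3W$ over its longest side. That side is therefore longer than $2\|x-y\|$. So the diameter of the probes in a class doubles each time, and each class receives $O(b)$ probes. We obtain $O(\kappa^2b^2)$ rectangles.

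*Next we treat each rectangle.* Keep a list of pieces, initially the whole rectangle. In one round, cut every piece in half across the length of the rectangle. Find one probe in each half, and discard the halves which have none. For every compatible pair $x,y$ of these probes, including $x=y$, create its tile and discard the pieces lying strictly between those of $x$ and $y$. Such pieces are within $14W$ of the segment $xy$, so the new tile covers their points in $X$.

Only the first and the last piece of each class can survive a round, so at most $2\kappa$ survive. After $O(b)$ rounds the pieces have length at most $W$, and the tile of the pair $x,x$ covers the points of $X$ in the piece of $x$. Each rectangle thus produces $O(\kappa^2b)$ tiles. □

A single $G_B$ may be of order $p$. This requires the radius to grow much more slowly after $B$ than before it, which cannot happen often.

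**Lemma 3.3.** *For each $E$, the sum of $G_B$ over the active blocks of order $E$ is $O(\kappa b\,p^{3/2})$.*

**Proof.** At most $\min\{2\kappa E+1,\lceil p/E\rceil\}=O(\kappa\sqrt p)$ blocks have $k\le2D$, and each contributes $p$.

Other blocks exist only if $E<\sqrt p$. For these,
$$N^*(R'_B)-k\le E+|\{j>k':q_j\le q_{k'}+24W\}| .$$
Fix $j$, and put $d_i=q_j-q_i$. If $j$ is counted for $B$, then
$$d_{k-2D}>0\qquad\text{and}\qquad d_{k'}\le\tfrac{24}{25}\,d_{k-2D}.$$
The $d_i$ are nonincreasing, and their positive values lie between $2^{-O(b)}$ and $2^{b+1}$. Blocks whose values of $k$ are congruent modulo $2D+E$ have non-overlapping intervals $[k-2D,k']$. Hence $j$ is counted $O(b)$ times in each of the $2D/E+1$ residue classes which occur. The total is $O(pbD/E)=O(\kappa b\,pE)$. □

## 4 Solving the subproblem $P(\sigma,R,k)$

We first find a deepest point among $m$ clustered disks in time almost linear in $m$. We then reduce $m$ to roughly the excess of the tile. All algorithmic statements in this section hold except with negligible probability.

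Call $R>0$ *generic* for $\sigma$ if no two distinct circles of radius $R$ about demand points are tangent, no three meet, and $R$ is not the value of (2.1) for any $Z$. The excluded radii are short. For generic $R$, the maximum depth of any subcollection of the disks over a nondegenerate $\sigma$, or over an open subset of $\sigma$, is attained on an open set. We may therefore work with open cells only.

A *cell* is the interior of $\sigma$, or an open trapezoid bounded by vertical segments and two pieces of circles or sides of $\sigma$. Suppose a list of at most $\kappa\mu$ circles crosses a cell. To *split the cell at scale $\mu$*, select each listed circle independently with probability $\min\{1,L^2/\mu\}$, and form the vertical decomposition of the selected circles inside the cell. Its trapezoids are the *children*. They satisfy:

**(S1)** There are $O(\kappa^2L^4)$ children, each crossed by at most $\mu$ listed circles.

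**(S2)** For every point $y$, only $O(\kappa L^4)$ children contain a point separated from $y$ by at most $2\mu$ listed disks.

Indeed, $s=O(\kappa L^2)$ circles are selected. There are polynomially many possible trapezoids, and one crossed by more than $\mu$ listed circles avoids all selected ones with probability at most $e^{-L^2}$. This gives (S1).

For (S2), Chernoff's bound shows that any two points separated by at most $2\mu$ listed disks are separated by $O(L^2)$ selected ones. Among any $s'$ of the circles, $O(s')$ crossing points are separated from $y$ by none of the other disks, because their lifts to the paraboloid lie on edges of a convex polyhedron with at most $s'$ facets. By the bound of Clarkson and Shor (1989), $O(sL^2)$ crossing points of selected circles are then separated from $y$ by $O(L^2)$ selected disks. Every child counted in (S2) has on its boundary either such a point or one of $O(s+1)$ others: a vertical tangency, a crossing with the boundary of the cell, or a corner of the cell. Each of these points borders $O(1)$ children.

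The next lemma adapts to circles the alternation of sampling and cutting used by Matheny and Phillips (2021).

**Lemma 4.1.** *Suppose we know the number of disks containing a cell, and the list of at most $\mu\le p$ circles crossing it. For $E\ge1/4$, the maximum depth in the cell can be found to within $E$ in time $(1+\mu+(\mu/E)^2)(\kappa b)^{O(1)}$.*

**Proof.** Put $h=\lceil1/\delta\rceil+1$ and $\eta=E/(h+1)$. We build a tree of cells. A cell at level $i$ carries a base value and a weighted list of crossing circles, of total weight at most $\mu/\kappa^i$. It is a leaf if this total is at most $\eta$.

Otherwise replace its list by $\lceil L^2(\mu/\kappa^i\eta)^2\rceil$ independent draws from it, proportional to weight, which share the total weight equally. By Hoeffding's inequality and a union bound over the $O(p^2)$ covered sets, this changes the weighted depth of every point by at most $\eta$. Split the cell at a scale equal to the length of the new list divided by $\kappa$. Each child adds to the base value the weight of the listed disks containing it, and inherits the listed circles crossing it.

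The tree has height at most $h$. Hence the largest base value of a leaf is within $(h+1)\eta=E$ of the maximum depth. Level $i$ has at most $\kappa^{2i+1}$ cells by (S1), and they are split only if $\kappa^i<\mu/\eta$. Each level therefore costs $(\mu/\eta)^2(\kappa b)^{O(1)}$. □

**Lemma 4.2.** *Let $R$ be short and generic for the short triangle $\sigma$. If $m$ of the disks form a $19\kappa$-clustered collection on $\sigma$, a deepest point of $\sigma$ for them can be found in time $(m+1)(\kappa b)^{O(1)}$.*

**Proof.** For degenerate $\sigma$, sort the interval endpoints. Otherwise put
$$K=19\kappa,\qquad \mu_j=m/\kappa^j,\qquad E_j=\tfrac14\sqrt{\mu_j/K}.$$
At level $0$ the interior of $\sigma$ is *live*. For $j=1,2,\dots$, as long as $\mu_j\ge K$, split the live cells of level $j-1$ at scale $\mu_j$. For each child compute the exact number of containing disks and the list of crossing circles, and estimate its maximum depth to within $E_j$. Declare a child live if its estimate is within $2E_j$ of the largest estimate at this level. Finally solve the last live cells, each crossed by fewer than $\kappa K$ circles, by enumeration.

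A cell containing a deepest point is never discarded, so the answer is correct. Conversely, a live cell of level $j\ge1$ contains a point whose depth is within $4E_j$ of the maximum. Such points form at most $K$ classes, and two points of a class are separated by at most $K(4E_j)^2=\mu_j$ disks.

Fix a point $y$ in one class. If a cell of level $j$ meets this class, then its ancestor at each level $i\le j$ contains a point separated from $y$ by at most $\mu_j\le\mu_i$ disks. By (S2), at most $(O(\kappa L^4))^j\le\kappa^{j+1}$ cells of level $j$ meet the class. So at most $K\kappa^{j+1}$ are live. Processing one of them costs $(\mu_j+1)(\kappa b)^{O(1)}$, by (S1) and Lemma 4.1. Since $\kappa^j\mu_j=m$ and there are at most $1+1/\delta$ levels, the bound follows. □

Now let $R$ be short and generic for $\sigma$, and write $S(x)$ and $N(x)$ for $S(R,x)$ and $N(R,x)$. Let a stored set $U$ contain $S(x)$ for all $x\in\sigma$, and suppose $g=|U|-k\ge0$. We construct a subset of $U$ of size $O((g+1)L^3)$ which preserves both the optimum and the clustering whenever the subproblem is feasible.

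The construction starts from peeling, as in Agarwal, Har-Peled and Yu (2008). Peeling followed by a move towards a reference centre also appears in Petručeņa (2026, Lemma 3.2). Here the move is stopped at many scales.

*Peeling.* Start with $Z=U$. While $Z$ does not fit in a disk of radius $R$, remove at most three of its points which do not fit either (Lemma 2.1). If this happens $g+1$ times, every location misses more than $g$ points of $U$, and the subproblem is infeasible. Otherwise we obtain a point $z$, not necessarily in $\sigma$, which covers $Z$. The removed set $I=U\setminus Z$ has at most $3g$ elements. Put $V(x)=Z\setminus S(x)$.

*Sampling.* Let $m=2^t$ be the least power of two above $3g$, and put $m_j=m/2^j$ for $0\le j\le t$. Give the elements of $I$ independent uniform labels in $[0,1]$, and let $I_j$ consist of those with label at most $L^2/m_j$. Then
$$I_0\subseteq\dots\subseteq I_t=I,\qquad |I_j|=O(2^jL^2).$$
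Moreover, each of the $O(p^4)$ sets $I\cap(S(x)\setminus S(x'))$ meets $I_j$ if it has more than $m_j$ elements.

*Extraction.* The *arcs of level $j$* are the sides of $\sigma$ and the quadrants of the circles about the points of $I_j$. For $j=0,\dots,t$ and each arc $\Gamma$ of level $j$, repeat the following $4m_j$ times: apply Lemma 2.1(2) to $\Gamma$ and the points of $Z$ not yet extracted, if any, and extract the points it returns.

Let $M_j$ be the set extracted up to the end of level $j$, with $M_{-1}=\emptyset$. Each level extracts $O(mL^2)$ points. For $x$ on an arc of level $j$,
$$V(x)\subseteq M_j\qquad\text{or}\qquad|V(x)\cap(M_j\setminus M_{j-1})|\ge4m_j.\tag{4.1}$$
Indeed, if an element of $V(x)$ survives level $j$, then every repetition for that arc extracted an element of $V(x)$.

Put $H=I\cup M_t$, and
$$F(x)=|U|-|H\setminus S(x)|,\qquad F^*=\max_{x\in\sigma}F(x).$$
Up to a constant, $F$ is the depth for the disks indexed by $H$. On $\sigma$ we have $F\ge N$, with equality where $V(x)\subseteq M_t$.

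For $y\in\sigma$, move from $y$ towards $z$ as far as possible, up to $z$, without leaving $\sigma$ or any disk of $I_j$ which contains $y$. Call the endpoint $y_j$.

**Lemma 4.3.** *Suppose $F^*\ge k$. If $y\in\sigma$ maximises $F$, then $N(y_t)=F^*$. Moreover, the disks indexed by $H$ are $19\kappa$-clustered on $\sigma$.*

**Proof.** For any $y\in\sigma$, the point $y_j$ equals $z$ or lies on an arc of level $j$. The points $z,y_0,\dots,y_t,y$ lie in this order on a segment, and $z$ covers $Z$. By convexity of disks,
$$V(y_0)\subseteq\dots\subseteq V(y_t)\subseteq V(y).$$
So $S(y)\setminus S(y_j)$ is a subset of $I$ which avoids $I_j$. It has at most $m_j$ elements, and is empty for $j=t$.

Let $F(y)\ge F^*-E$, where $E\ge0$. We show by induction on $j$ that
$$V(y_j)\subseteq M_j\quad\text{whenever }m_j\ge E.\tag{4.2}$$
If this failed for $j=0$, then (4.1) would give $F(y)\le k+g-4m<F^*-E$. Suppose it first fails for some $j\ge1$. By (4.1), $y$ misses at least $4m_j$ elements of $M_j\setminus M_{j-1}$. By induction, $y_{j-1}$ covers all of them. Hence
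$$F(y_{j-1})\ge F(y)+4m_j-m_{j-1}\ge F^*-E+2m_j>F^*,$$
which is impossible. This proves (4.2).

Taking $E=0$ and $j=t$ gives $N(y_t)=F(y_t)=F^*$. In particular, $F^*$ is the maximum of $N$ on $\sigma$.

For $1\le E\le m$, choose $j$ with $E\le m_j<2E$. By (4.2), $N(y_j)=F(y_j)\ge F^*-3E$. In passing from $y$ to $y_j$, at most $m_j$ disks of $H$ are left. At most $m_j+E$ are entered, since $F(y_j)\le F(y)+E$. So at most $5E$ disks of $H$ separate $y$ from $y_j$. Classify the points $y$ by the class of $y_j$ for the full collection and the tolerance $3E$. There are at most $\kappa$ classes, and two points of one class are separated by at most $9\kappa E^2+10E\le19\kappa E^2$ disks of $H$.

For $E>m$, each $y$ in question misses at most $g+E\le2E$ disks of $H$, so one class suffices. □

**Theorem 4.1.** *Let the instance be $\kappa$-clustered, and let a stored set $U$ contain $S(R,x)$ for all $x\in\sigma$. Put $g=\max\{|U|-k,0\}$. Except with negligible probability, $P(\sigma,R,k)$ is solved in amortised time $(g+1)(\kappa b)^{O(1)}$.*

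**Proof.** If $|U|<k$, the subproblem is infeasible. Otherwise choose a short $R^+>R$ such that all radii in $]R,R^+]$ are generic. A set which can be covered from $\sigma$ at radius $R^+$ can also be covered from $\sigma$ at radius $R$. So neither feasibility nor the hypothesis on $U$ changes when we use $R^+$.

Construct $H$ and run the algorithm of Lemma 4.2 on it. Report infeasibility if that algorithm exceeds its time bound or returns a point with $F<k$. In either case Lemma 4.3 implies $F^*<k$, and $N\le F$ on $\sigma$.

Otherwise compute $y_t$ for the returned point $y$. Use farthest neighbour queries to delete from $U$ the at most $g$ points missed by $y_t$, and solve (2.1) for the remaining set. The solution is short and covers at least $k$ points at radius $R$. Finally restore $U$. □

## 5 The clustered case

The sets $U$ of the tiles are too large to be stored separately. We keep a single stored set and move it from tile to tile.

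**Theorem 5.1.** *On a $\kappa$-clustered instance, Algorithm 1 computes all $q_k$ and $x_k$ in time $p^{3/2}(\kappa b)^{O(1)}$, except with negligible probability.*

**Proof.** Arrange the tiles in a tree, with the trivial tile as root. Let $B=\,]k,k']$ have parent $\hat B$. Attach the tile of a pair $x,y$ for $B$ to the tile $(\hat\beta,\hat U)$ of $\hat B$ in which the probe $x$ was found.

Suppose $\hat U$ is stored. It contains $S(R_B,x)$, which has at least $k$ elements. Farthest neighbour queries therefore reduce it to $S(R_B,x)$ with at most $G_{\hat B}$ deletions. From there we can do two things.

- We can test whether $x$ and $y$ are compatible, by deleting the points not covered from $y$ and stopping once fewer than $k-2D$ remain. This takes at most $G_{\hat B}+2D+1$ deletions in all.
- We can reach the set $U$ of the new tile, by inserting the points within $R'_B$ of $x$ or $y$. Nearest neighbour queries in the complement find these, and there are at most $G_B$ of them.

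Record the changes from $\hat U$ to $U$ on the corresponding edge of the tree. Each block has at most two children and $(\kappa b)^{O(1)}$ tiles, and there are $O(L)$ orders. By Lemma 3.3, a depth-first traversal of the whole tree, storing each set $U$ in turn, takes time $p^{3/2}(\kappa b)^{O(1)}$.

In one execution of step 2 or step 3, each block needs a sequence of $(\kappa b)^{O(1)}$ operations. An operation is a subproblem, a compatibility test or the creation of a tile, and it takes place at one existing tile. Run the blocks simultaneously, letting each traversal perform the next operation of every block. By Theorem 4.1 and the bounds above, an operation costs $G_B(\kappa b)^{O(1)}$ in step 2 and $(G_B+G_{\hat B})(\kappa b)^{O(1)}$ in step 3. Lemma 3.3 bounds the sum of these costs, and the steps are executed $O(L)$ times.

Finally, there are polynomially many randomised calls, so the total probability of failure is negligible. □

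## 6 The sampled case

We now prove that samples are clustered. The argument uses no geometry beyond the fact that there are polynomially many covered sets. Its idea is that a nearly optimal set can be made to beat all distant rivals by a small change of the sample, and that this change hardly distorts probabilities.

Let $V$ be a finite set, let $Y$ be a uniformly random subset of $V$, and fix an integer $d\ge1$.

**Lemma 6.1.** *Let $E\ge1$, $m=L^{46}E^2$ and $J=2L^{15}E$. Let $\mathcal A$ be a family of at most $p^d$ subsets of $V$, each of size at least $m$. Put $f_A(Y)=|A\cap Y|-c_A$, with arbitrary reals $c_A$. There are numbers $\pi(Y,Y')\ge0$ with the following properties.*

1. *If $\pi(Y,Y')>0$, then $Y'\subseteq Y$, $|Y\setminus Y'|\le J$, and $f_A(Y')<0$ for all $A$.*
2. *Apart from a set of $Y$ of negligible probability, $\sum_{Y'}\pi(Y,Y')\ge1/2$ whenever $f_A(Y)\le E$ for all $A$.*
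3. *$\sum_Y\pi(Y,Y')\le e^2$ for every $Y'$.*

**Proof.** Put $t=L^2$, $\theta=L^{-10}$ and $h=\sqrt m/L^3$. Call $Y$ *balanced* if
$$\bigl||Y\cap C|-|C|/2\bigr|\le L\sqrt{|C|}$$
for all $C=A\cap A'$ with $A,A'\in\mathcal A$. By Hoeffding's inequality this fails with negligible probability.

Say that $A$ *absorbs* $A'$ if $|A\cap A'|\ge\theta|A|$. Call $Y$ *unstable* if it is balanced, all $f_A(Y)\le E$, and there are $A_1,\dots,A_t$ with $f_{A_j}(Y)\ge-h$, none of which absorbs a later one.

*Unstable sets are rare.* Fix an unstable $Y$ with its sequence. Obtain $Y^*$ by reversing the membership of each element independently with probability $\rho=L^{-4}$. The sets $C_j=A_j\setminus\bigcup_{i>j}A_i$ are disjoint, and $|A_j\setminus C_j|\le L^{-8}|A_j|$. With $a=\sqrt{|A_j|}$, the difference $f_{A_j}(Y^*)-f_{A_j}(Y)$ is the sum of three terms:

- its mean, which is at least $-2a/L^3$ because $Y$ is balanced;
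- a centred sum over $A_j\setminus C_j$, which by Hoeffding's inequality is at least $-a/L^3$ except with probability $e^{-2L^2}$;
- a centred sum over $C_j$, with summands bounded by $1$ and standard deviation at least $a/(2L^2)\ge L^{21}/2$.

By the Berry–Esseen theorem, the third term exceeds $a/(2L^2)$ with probability at least $1/10$, independently for different $j$. When it does, and the second bound holds,
$$f_{A_j}(Y^*)\ge a/(2L^2)-4a/L^3>E.$$
So $Y^*$ is unstable with probability at most $\nu=0.9^t+te^{-2L^2}$.

For uniform $Y$, the pair $(Y,Y^*)$ is distributed as two conditionally independent noisy copies of one uniform set. If $u$ is the probability of being unstable, Jensen's inequality gives $u^2\le\Pr(Y,Y^*\text{ both unstable})\le u\nu$. Hence $u\le\nu$, which is negligible.

*Definition of $\pi$.* We select sets by the exponential mechanism of McSherry and Talwar (2007). Put $\lambda=L^2/h=L^{-18}/E$ and $w=L^{13}E$. Given $Y$, draw $A_1,A_2,\dots$ in turn. Each is drawn from the members of $\mathcal A$ not absorbed by an earlier term, with probability proportional to $\exp(\lambda f_A(Y))$. Stop after $t$ terms, or when no member is available. Then delete each $v\in Y$ independently with probability
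$$r_v=\sum_{j:\,v\in A_j}\frac{w}{|A_j|}\le\frac{tw}m<1 .$$
If $Y$ is balanced and $Y'$ meets the conditions in part 1, let $\pi(Y,Y')$ be the probability of obtaining $Y'$. Otherwise let it be $0$.

*Part 2.* Let $Y$ be balanced and not unstable, with all $f_A(Y)\le E$. Call $A$ *dangerous* if $f_A(Y)\ge0$. While a dangerous set is available, the next term has $f_{A_j}(Y)<-h$ with probability at most $p^de^{-L^2}$. Since $Y$ is not unstable, there cannot be $t$ terms which all have $f_{A_j}(Y)\ge-h$. So, except with negligible probability, every dangerous $A$ is absorbed by some $A_j$.

Balance then gives $|Y\cap A\cap A_j|\ge\theta|A_j|/3$. The expected number of deletions from $A$ is thus at least $\theta w/3=L^3E/3$. The expected total number of deletions is at most $tw=J/2$. By Chernoff's bounds, except with negligible probability, each dangerous set loses more than $E$ elements and at most $J$ elements are deleted in all.

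*Part 3.* Fix $Y'$, and consider only those $Y$ with $\pi(Y,Y')>0$. For these, $|f_A(Y)-f_A(Y')|\le J$ for all $A$. So the probability of any sequence $(A_j)$ under $Y$ is at most $e^{2\lambda Jt}\le e$ times its probability under $Y'$. For a fixed sequence, the probabilities of passing from $Y$ to $Y'$, summed over all $Y\supseteq Y'$, equal
$$\prod_{v\notin Y'}(1+r_v)\prod_{v\in Y'}(1-r_v)\le\exp\Bigl(\sum_jw\,\frac{|A_j|-2|A_j\cap Y'|}{|A_j|}\Bigr).$$
As $Y'$ is within $J$ elements of a balanced set, the exponent is at most $tw(2L/\sqrt m+2J/m)\le1$. Averaging over the sequences gives part 3. □

The *distance* between two sets is the size of their symmetric difference.

**Theorem 6.1.** *Fix $d,c,\delta$, and let $p$ be large. Let $\mathcal F$ be a nonempty family of at most $p^d$ subsets of $V$, and put*
$$\mathcal N_E(Y)=\{S\in\mathcal F:|S\cap Y|\ge\max_{T\in\mathcal F}|T\cap Y|-E\}.$$
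*For each $E_0\ge1$, with probability at least $1-p^{-c}$, the family $\mathcal N_{E_0}(Y)$ splits into at most $\kappa$ classes of diameter at most $\kappa E_0^2$.*

**Proof.** Put $\Delta=\kappa E_0^2/2$. Let $\mathcal G_E$ be the event that $\mathcal N_E(Y)$ contains $\kappa$ sets at mutual distances greater than $\Delta$. It suffices to show $\Pr(\mathcal G_{E_0})\le p^{-c}$, because otherwise the balls of radius $\Delta$ about a maximal such subfamily give the classes.

Let $E=L^{16i}E_0$, where $0\le i\le2c/\delta+2$, and take $m,J$ as in Lemma 6.1. For large $p$ we have $2dLm\le\Delta$. For $S\in\mathcal N_E(Y)$, let $\deg_Y(S)$ be the number of members of $\mathcal N_E(Y)$ within distance $m$ of $S$. We claim that on $\mathcal G_E$,
$$\sum_{S\in\mathcal N_E(Y)}\frac1{\deg_Y(S)}\ge\frac\kappa2.\tag{6.1}$$
Take one of the $\kappa$ distant sets, and let $n_j$ count the members of $\mathcal N_E(Y)$ within distance $jm$ of it. Since $1\le n_j\le p^d$, some $j\le dL$ has $n_{j+1}\le2n_j$. The ball of radius $jm$ contributes at least $n_j/n_{j+1}\ge1/2$ to the sum. These $\kappa$ balls are disjoint, which proves (6.1).

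Let $\operatorname{rk}_{Y'}(S)$ be the number of $T\in\mathcal F$ with $|T\cap Y'|\ge|S\cap Y'|$. Comparison with the harmonic series gives, for every $Y'$,
$$\sum_{S\in\mathcal F}\frac1{\operatorname{rk}_{Y'}(S)}\le1+dL.\tag{6.2}$$

Now fix $S$. We have
$$|T\cap Y|-|S\cap Y|=|(S\triangle T)\cap(S\triangle Y)|-|S\setminus T|.$$
Apply Lemma 6.1 to the uniform set $S\triangle Y$ and to the sets $S\triangle T$ of size at least $m$, with constants $|S\setminus T|$. Translating back gives numbers $\pi_S(Y,Y')$.

Suppose $S\in\mathcal N_E(Y)$ and $\pi_S(Y,Y')>0$. In passing from $Y$ to $Y'$, none of the differences $|T\cap Y|-|S\cap Y|$ increases, and those with $|S\triangle T|\ge m$ become negative. Hence $\operatorname{rk}_{Y'}(S)\le\deg_Y(S)$. Also $|Y\triangle Y'|\le J$, so $Y\in\mathcal G_E$ implies $Y'\in\mathcal G_{L^{16}E}$. Using (6.1), then parts 2 and 3 of the lemma, and then (6.2), we obtain
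$$\frac\kappa2\Pr(\mathcal G_E)\le\frac{2}{2^{|V|}}\sum_{S}\sum_{Y'\in\mathcal G_{L^{16}E}}\sum_Y\frac{\pi_S(Y,Y')}{\operatorname{rk}_{Y'}(S)}+\nu'\le2e^2(1+dL)\Pr(\mathcal G_{L^{16}E})+\nu',$$
where $\nu'$ is negligible. Thus $\Pr(\mathcal G_E)\le p^{-\delta/2}\Pr(\mathcal G_{L^{16}E})+\nu'$. Iterating $\lceil2c/\delta\rceil+1$ times completes the proof. □

**Theorem 6.2.** *For all $\varepsilon,c>0$ there is a randomised algorithm with the following property. Let $a_1,\dots,a_p$ be equally weighted independent draws from any distribution on $\{0,\dots,2^b\}^2$. Let $X$ be a given convex polygon with nonempty interior and a bounded number of vertices in this grid. With probability at least $1-p^{-c}$, the algorithm solves the parametric Euclidean minquantile and maxcovering problems exactly in time $O(p^{3/2+\varepsilon}b^{O(1)})$. Neither the algorithm nor the constants depend on the distribution.*

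**Proof.** Generate the sample by drawing $2p$ independent points, indexed by $V$, and keeping a uniformly random subset of size $p$. Condition on the $2p$ points. For a triangle $\sigma$ and a radius $R$, let $\mathcal F_{\sigma,R}$ be the family of subsets of $V$ covered from points of $\sigma$. It has $O(p^2)$ members.

Only $p^{O(1)}$ different families occur. Indeed, the conditions $x\in\sigma$ and $\|x-a_i\|^2\le R^2$ involve $O(p)$ polynomials of bounded degree in the nine variables $(\sigma,R,x)$. A cylindrical algebraic decomposition for them has $p^{O(1)}$ cells (Collins, 1975), and $\mathcal F_{\sigma,R}$ is constant on each induced cell in the space of $(\sigma,R)$. The same holds with $X$ in place of $\sigma$.

Apply Theorem 6.1, with a sufficiently large constant in place of $c$, to each family and each $E_0\in\{1,\dots,p\}$. These values suffice because depths are integers between $0$ and $p$. Conditioning on $|Y|=p$ multiplies the failure probability by at most $2p+1$, and restricting sets to $Y$ does not increase their distances. So the sample is $\kappa$-clustered with probability at least $1-p^{-c}/2$.

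Now apply Theorem 5.1, with $\delta$ a small constant multiple of $\varepsilon$. For bounded $p$, use the $O(p^4)$ algorithm. □

## 7 Further complexity remarks

The exponent $3/2$ corresponds exactly to the cubic bound for arbitrary instances.

**Theorem 7.1.** *Let $\gamma\ge1$. Suppose that, in the setting of Theorem 6.2, some algorithm succeeds for every distribution with probability at least $3/4$ in time $p^\gamma b^{O(1)}$. Then every instance with $n$ equally weighted $b$-bit demand points can be solved with probability at least $2/3$ in time $n^{2\gamma}(b\log n)^{O(1)}$.*

**Proof.** Draw $p=\lceil Cn^2\log n\rceil$ points uniformly from the given $n$, for a large constant $C$. Disks cut out $O(n^3)$ subsets of the given points. By Hoeffding's inequality, with probability at least $11/12$, every disk containing exactly $j$ given points contains strictly between $(j-\frac12)p/n$ and $(j+\frac12)p/n$ sample points. A disk then contains at least $j$ given points if and only if it contains at least $\lceil(j-\frac12)p/n\rceil$ sample points. The solution of the sample at these $n$ levels therefore solves the given instance. □

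So any $\gamma<3/2$ would yield a truly subcubic worst-case algorithm. This is a reduction, not an unconditional lower bound.

Theorem 6.2 has three restrictions which the $O(p^4)$ method of Carrizosa and Plastria (1998) does not share. Weights are equal, so that heavier demand appears only through repeated calls. Distances are Euclidean without inflation factors, which Lemmas 2.1 and 3.1 use. The number of arithmetic operations depends on the bit length, notably through Lemma 3.3. We have not proved the bound without these restrictions. The constants in section 6 are also very large, so the result is an asymptotic one.
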